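# Exact dimension thresholds for Minty and Stampacchia vector variational inequalities under weakened quasimonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far strict quasimonotonicity can be weakened, criterion by criterion, in existence theorems for weak vector variational inequalities. We use the Pareto order and compact-valued operators on compact convex subsets of $\mathbb{R}^n$. Strict quasimonotonicity requires that, if all criteria increase at $x$ in the direction $y-x$, then all of them still do so at $y$. We require only that the criteria which still increase form a member of a prescribed upward closed family. Let $\nu$ be the least number of members of this family with empty intersection. We prove that the Minty problem is always solvable if and only if $n\le\max\{1,\nu-2\}$, and the perturbed Stampacchia problem if and only if $n\le\nu-1$. For operators that are upper semicontinuous on affine subspaces of dimension $k\ge1$, the Stampacchia problem is always solvable if and only if $n\le\nu+k-1$. All our counterexamples are single-valued.

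**Keywords** Vector variational inequalities · Minty problem · Perturbed Stampacchia problem · Quasimonotonicity · Hemicontinuity · Nakamura number

## 1 Introduction

Vector variational inequalities go back to Giannessi [8], who later related their Minty form to vector optimization [9]. Their solvability has been studied under many monotonicity assumptions. Chen [4] extended the theorem of Hartman and Stampacchia [11] to monotone vector operators. Pseudomonotone and quasimonotone set-valued operators were treated by Daniilidis and Hadjisavvas [6], and pseudomonotone ones also by Konnov and Yao [12]. In the scalar case, Aussel and Hadjisavvas [2] showed that quasimonotonicity alone yields local Minty solutions on weakly compact convex sets.

Ansari, Rezaie and Zafarani [1] worked with three weak problems: a Minty problem, a Stampacchia problem and a perturbed Stampacchia problem. Their Theorems 7 and 9 rest on strict quasimonotonicity. For the kernel $\eta(y,x)=y-x$ and the Pareto cone, this is the implication

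$$\langle T(x),y-x\rangle\subseteq\operatorname{int}\mathbb{R}^\ell_+\quad\Longrightarrow\quad\langle T(y),y-x\rangle\subseteq\operatorname{int}\mathbb{R}^\ell_+ .\tag{1}$$

The argument of [1, Theorem 9] then solves the weak Minty problem for every compact-valued $T$ on a compact convex set, in any dimension and with no continuity of $T$. The proper quasimonotonicity assumed there serves only to produce a KKM map, which is automatic for this kernel.

Condition (1) allows no criterion to change sign. In this paper, we ask how many may do so. We fix an upward closed family $\mathcal W$ of nonempty sets of criteria and require only that the criteria which remain positive in (1) form a member of $\mathcal W$. The answer depends only on the least number $\nu$ of members of $\mathcal W$ with empty intersection. For compact-valued operators on compact convex subsets of $\mathbb{R}^n$, it is as follows.

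| Problem | Continuity assumed | Always solvable if and only if |
|---|---|---|
| Minty | none | $n\le\max\{1,\nu-2\}$ |
| Perturbed Stampacchia | none | $n\le\nu-1$ |
| Stampacchia | upper semicontinuity on lines | $n\le\nu$ |
| Stampacchia | upper semicontinuity on affine subspaces of dimension $k\ge1$ | $n\le\nu+k-1$ |

For example, suppose that any one of $\ell\ge3$ criteria may change sign. Then the first three statements break down in the consecutive dimensions $\ell-1$, $\ell$ and $\ell+1$. Whenever $\nu$ is finite, we also obtain a counterexample on a norm compact convex subset of a Hilbert space, with an operator that is continuous on every finite-dimensional section.

The number $\nu$ is due to Nakamura [13]. The bound $\nu-2$ is familiar from the work of Greenberg [10], Schofield [14] and Strnad [15] on cores of voting games, and our existence proof for the Minty problem uses their counting argument. In those works, however, coalitions define the dominance relation. Here dominance remains unanimous and coalitions enter only through the monotonicity assumption, so different counterexamples are needed. To our knowledge, the thresholds in the table are new for finite $\nu$.

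## 2 Preliminaries

Unless stated otherwise, $K$ is a nonempty compact convex subset of $\mathbb{R}^n$, $n\ge1$, and $T:K\to2^{L(\mathbb{R}^n,\mathbb{R}^\ell)}$ has nonempty compact values. We put $\mathscr I=\{1,\dots,\ell\}$ and $\langle T(x),d\rangle=\{\langle u,d\rangle:u\in T(x)\}$. Unit coordinate vectors are denoted by $e_i$, and $\mathbf 1=(1,\dots,1)$.

The following are the three weak problems of [1] for $\eta(y,x)=y-x$ and the Pareto cone. The second is posed there for Clarke subdifferentials, and we pose it for general $T$.

**(GWMVVIP)** Find $\bar x\in K$ such that $\langle T(x),x-\bar x\rangle\nsubseteq-\operatorname{int}\mathbb{R}^\ell_+$ for all $x\in K$.

**(PGWSVVIP)** Find $\bar x\in K$ such that, for some $t_0\in(0,1)$,

$$\langle T(\bar x+t(x-\bar x)),x-\bar x\rangle\nsubseteq-\operatorname{int}\mathbb{R}^\ell_+\quad\text{for all }x\in K,\ t\in(0,t_0].$$

**(GWSVVIP)** Find $\bar x\in K$ such that $\langle T(\bar x),x-\bar x\rangle\nsubseteq-\operatorname{int}\mathbb{R}^\ell_+$ for all $x\in K$.

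For $x\in K$, let

$$A(x)=\{d\in\mathbb{R}^n:\langle T(x),d\rangle\subseteq\operatorname{int}\mathbb{R}^\ell_+\}.$$

This is a convex cone, possibly empty, which does not contain $0$. It is open because $T(x)$ is compact. For $x,y\in K$, we say that $x$ *dominates* $y$, and write $x\prec y$, if $y-x\in A(x)$. Thus $\bar x$ solves

- (GWMVVIP) if and only if no point of $K$ dominates it;
- (PGWSVVIP) if and only if, for some $t_0\in(0,1)$, no point of $\bar x+t_0(K-\bar x)$ dominates it;
- (GWSVVIP) if and only if $(\bar x-K)\cap A(\bar x)=\emptyset$.

**Definition 1** Let $k\ge1$. The map $T$ is *$k$-upper semicontinuous* if its restriction to $K\cap L$ is upper semicontinuous for every affine subspace $L$ of dimension at most $k$. A single-valued map with this property is called *$k$-continuous*.

For $k=1$ this is upper hemicontinuity, understood as upper semicontinuity of $T$ itself on segments.

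*Remark 1* Every solution of (GWMVVIP) solves (PGWSVVIP). If $T$ is $1$-upper semicontinuous, every solution of (PGWSVVIP) solves (GWSVVIP). Indeed, suppose that $y-z\in A(y)$ with $y,z\in K$, and put $x_t=y+t(z-y)$. For small $t>0$ we have $y-z\in A(x_t)$, and hence $x_t\prec y$.

Throughout, $\mathcal W$ is a nonempty family of nonempty subsets of $\mathscr I$ which is closed under taking supersets. Its *Nakamura number* $\nu$ is the least number of its members with empty intersection. We put $\nu=\infty$ if some index belongs to all members. Always $\nu\ge2$. Let

$$E_{\mathcal W}=\{z\in\mathbb{R}^\ell:\{i:z_i>0\}\in\mathcal W\},\qquad \overline E_{\mathcal W}=\{z\in\mathbb{R}^\ell:\{i:z_i\ge0\}\in\mathcal W\}.$$

**Definition 2** The map $T$ is called

(a) *$\mathcal W$-quasimonotone* if $x\prec y$ implies $\langle T(y),y-x\rangle\subseteq\overline E_{\mathcal W}$;

(b) *strictly $\mathcal W$-quasimonotone* if $x\prec y$ implies $\langle T(y),y-x\rangle\subseteq E_{\mathcal W}$.

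*Example 1* For $\mathcal W=\{\mathscr I\}$ we have $\nu=\infty$. In this case (b) is (1), and (a) is the contrapositive form of weak quasimonotonicity in [6].

If $\mathcal W$ consists of the sets with at least $\ell-r$ elements, $1\le r<\ell$, then $\nu=\lceil\ell/r\rceil$. For $r=\ell-1$ and single-valued $T$, condition (a) says only that no two points dominate each other.

*Remark 2* The sets $E_{\mathcal W}$ are exactly the nonempty proper open subsets $E$ of $\mathbb{R}^\ell$ which satisfy $E+\mathbb{R}^\ell_+\subseteq E$ and are invariant under separate positive rescalings of the coordinates. Indeed, membership in such a set depends only on the signs of the coordinates. By openness and the inclusion, zero and negative coordinates are interchangeable. Hence Definition 2(b) covers every nontrivial replacement of the cone in the conclusion of (1) by an open upward closed set that does not depend on the units of the criteria.

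Besides the theorems of Brouwer, Carathéodory and Tietze, we use the following known results.

**Theorem 1** (Fan–KKM) [7] *Let $K$ be a nonempty compact convex subset of a normed space, and let $\Gamma(x)\subseteq K$ be closed for each $x\in K$. If $\operatorname{conv}J\subseteq\bigcup_{x\in J}\Gamma(x)$ for every finite $J\subseteq K$, then $\bigcap_{x\in K}\Gamma(x)\ne\emptyset$.*

**Theorem 2** [3, Sects. 2.6, 2.8 and 9.3]

(a) *If $z$ is an isolated zero of a nonnegative polynomial $\rho$ on $\mathbb{R}^k$, then there are $c,p>0$ such that $\rho(y)\ge c\|y-z\|^p$ near $z$.*

(b) *An infinite semialgebraic set has dimension at least $1$. The zero set of a nonzero polynomial on $\mathbb{R}^k$ has dimension at most $k-1$.*

(c) *Let $f:\Omega\to\Omega'$ be a continuous semialgebraic map. If all its fibres have dimension at most $p$, then $\dim\Omega\le\dim\Omega'+p$. If $f$ is onto and all its fibres have dimension at least $p$, then $\dim\Omega\ge\dim\Omega'+p$.*

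## 3 Minty and perturbed Stampacchia vector variational inequalities

The first two lemmas are used in all the existence proofs.

**Lemma 1** *Let $T$ be $\mathcal W$-quasimonotone and let $x_1,\dots,x_r$ dominate $y$, where $1\le r<\nu$. Let $v=\sum_j\alpha_j(y-x_j)$, where the $\alpha_j\ge0$ are not all zero. Then $-v\notin A(y)$. If $T$ is strictly $\mathcal W$-quasimonotone, then also $v\ne0$.*

*Proof* Fix $u\in T(y)$. The $r$ sets $\{i:\langle u,y-x_j\rangle_i\ge0\}$ belong to $\mathcal W$, so they have a common element $i$. Then $\langle u,v\rangle_i\ge0$, which gives $-v\notin A(y)$. In the strict case the same argument gives an index $i$ with $\langle u,v\rangle_i>0$. □

**Lemma 2**

(a) *If (GWMVVIP) has no solution, then some $y\in K$ lies in the convex hull of at most $n+1$ points which dominate it.*

(b) *Let $T$ be $\mathcal W$-quasimonotone. If $y$ lies in the convex hull of $r$ points which dominate it and $\min\{r,n\}<\nu$, then $y$ solves (PGWSVVIP).*

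*Proof* (a) The closed sets $\Gamma(x)=K\setminus(x+A(x))$ have empty intersection. By Theorem 1, some $y$ lies in the convex hull of finitely many points which dominate it. Carathéodory's theorem reduces their number to at most $n+1$.

(b) Write $y=\sum_j\lambda_jx_j$ as a convex combination with $x_j\prec y$. Since each $A(x_j)$ is open, $y$ has a neighbourhood $V$ such that all the $x_j$ dominate every point of $V\cap K$. For $x\in V\cap K$ with $x\ne y$, we have

$$x-y=\sum_j\lambda_j(x-x_j).$$

By Carathéodory's theorem for cones, $x-y$ is a nonnegative combination of at most $\min\{r,n\}$ of the vectors $x-x_j$. Lemma 1, applied at $x$, gives $y-x\notin A(x)$. Thus no point of $V\cap K$ dominates $y$. As $K$ is bounded, $y+t_0(K-y)\subseteq V$ for small $t_0$. □

The next two lemmas prepare the counterexamples. For $m\ge2$, let $\mathcal W_m$ be the family of subsets of $\{1,\dots,m\}$ with at least $m-1$ elements.

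**Lemma 3** *Let $\nu=m<\infty$. There is a surjection $\pi:\mathscr I\to\{1,\dots,m\}$ with the following property. If a single-valued operator $(T_1,\dots,T_m)$ is strictly $\mathcal W_m$-quasimonotone, then $(T_{\pi(1)},\dots,T_{\pi(\ell)})$ is strictly $\mathcal W$-quasimonotone and has the same cones $A(x)$.*

*Proof* Take $I_1,\dots,I_m\in\mathcal W$ with empty intersection, and choose $\pi(i)$ so that $i\notin I_{\pi(i)}$. For each $j$, the set $\bigcap_{p\ne j}I_p$ is nonempty by the minimality of $m$, and $\pi$ equals $j$ on it. Hence $\pi$ is onto, and the cones $A(x)$ are unchanged. If $z\in\mathbb{R}^m$ has $z_p>0$ for all $p\ne j$, then $z_{\pi(i)}>0$ for all $i\in I_j$. □

It therefore suffices to construct counterexamples for $\mathcal W_m$. It also suffices to construct them in the least dimension claimed: we may embed $K$ in a larger space and compose each $T(x)$ with a fixed linear projection.

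We index the coordinates of $\mathbb{R}^{m+1}$ by $0,\dots,m$. Let $G_m$ be the set of $\gamma\in[0,1]^m$ with at most one nonzero coordinate. For $\gamma\in G_m$, define

$$M_\gamma w=\big((1-\gamma_j)w_j+\gamma_jw_0\big)_{j=1}^m,\qquad w\in\mathbb{R}^{m+1}.$$

We write $M_0$ when $\gamma=0$ and $M_j$ when $\gamma=e_j$. For $0\le j\le m$, the entries of $M_jw$ are the coordinates of $w$ other than $w_j$.

**Lemma 4** *Let $P$ be a fixed linear map into $\mathbb{R}^{m+1}$ and let $\gamma:K\to G_m$ be arbitrary. Then $T(x)=M_{\gamma(x)}P$ is strictly $\mathcal W_m$-quasimonotone.*

*Proof* The $m$ entries of $M_\gamma w$ are weighted averages of pairwise disjoint sets of coordinates of $w$. If all these entries are positive, then $w$ has at least $m$ positive coordinates, and so at most one nonpositive coordinate. For any $\gamma'\in G_m$, that coordinate occurs in at most one entry of $M_{\gamma'}w$, and the other entries are positive. Apply this to $w=P(y-x)$. □

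**Theorem 3**

(a) *If $n\le\nu-1$ and $T$ is $\mathcal W$-quasimonotone, then (PGWSVVIP) has a solution.*

(b) *If $n\ge\nu$, there are a simplex $K\subseteq\mathbb{R}^n$ and a single-valued, piecewise constant, strictly $\mathcal W$-quasimonotone $T$ for which (PGWSVVIP) has no solution.*

*Proof* (a) If (GWMVVIP) has a solution, use Remark 1. Otherwise use both parts of Lemma 2.

(b) Let $m=\nu$ and put

$$K=\Big\{y\in\mathbb{R}^{m+1}_+:\sum_p y_p=1\Big\},\qquad C_j=\Big\{d:\sum_pd_p=0,\ d_p<0\text{ for all }p\ne j\Big\}.$$

The simplex $K$ has dimension $m$. Since there are at least three coordinates,

$$C_i\cap(-C_j)=\emptyset\quad\text{for all }i,j.\tag{2}$$

Given $y\in K$, choose $j$ with $y_j>0$. For small $\varepsilon>0$, the point $v=y+\varepsilon(\mathbf 1-(m+1)e_j)$ belongs to $K$, and $y\in v+C_j$. Hence $v+C_j$ contains a polytope which is a neighbourhood of $y$ in $\operatorname{aff}K$. By compactness, $K$ is covered by polytopes $Q_a\subseteq v_a+C_{j_a}$, $a=1,\dots,N$, with $v_a\in K$. Put $R_a=\operatorname{conv}(\{v_a\}\cup Q_a)$. Then

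$$Q_a\subseteq R_a\setminus\{v_a\}\subseteq v_a+C_{j_a}.$$

Define $T(x)=-M_{j_a}$, where $a$ is the least index with $x\in R_a$. By Lemma 4, $T$ is strictly $\mathcal W_m$-quasimonotone.

Fix $y\in K$, and now let $a$ be the least index with $y\in R_a\setminus\{v_a\}$. For $0<t<1$, the point $x_t=y+t(v_a-y)$ lies in $K\cap R_a$, and $y-x_t\in C_{j_a}$. For each $b<a$ there are two cases.

*Case 1.* $y\notin R_b$. Then $x_t\notin R_b$ for small $t$, because $R_b$ is closed.

*Case 2.* $y=v_b$. Then $x_t\in R_b$ would give $x_t-y\in C_{j_b}$, contrary to (2).

Consequently $T(x_t)=-M_{j_a}$, and so $x_t\prec y$, for all small $t>0$. Thus $y$ does not solve (PGWSVVIP). □

*Remark 3* The proof of part (a) adapts the scalar argument of Aussel and Hadjisavvas [2]. The additional step is Carathéodory's theorem for cones, which needs one vector fewer than the version for convex hulls. This accounts for the difference between Theorem 3 and the next result.

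**Theorem 4**

(a) *If $n\le\max\{1,\nu-2\}$ and $T$ is strictly $\mathcal W$-quasimonotone, then (GWMVVIP) has a solution.*

(b) *If $n\ge\max\{2,\nu-1\}$, there are a simplex $K\subseteq\mathbb{R}^n$ and a single-valued strictly $\mathcal W$-quasimonotone $T$ for which (GWMVVIP) has no solution. If $\nu\ge3$, then $T$ can be taken of class $C^\infty$.*

*Proof* (a) Suppose that there is no solution, and take $y$ as in Lemma 2(a). If $n+1<\nu$, this contradicts the last assertion of Lemma 1. If $n=1$, then $y$ lies strictly between two points $x_1,x_2$ which dominate it. These two points then dominate each other, contrary to Lemma 1 with $r=1$.

(b) For $\nu=2$, use Theorem 3(b) and Remark 1. Let $m=\nu\ge3$. We read indices modulo $m$ and put

$$K=\operatorname{conv}\{e_1,\dots,e_m\},\qquad H=\Big\{d\in\mathbb{R}^m:\sum_pd_p=0\Big\},$$

$$D_i=\{z\in H:z_p>0\text{ for all }p\ne i\},\qquad a_i(d)=d_{i+1}-\frac1m\sum_{p\ne i,i+1}d_p\quad(d\in\mathbb{R}^m).$$

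The simplex $K$ has dimension $m-1$. Each $D_i$ is a nonempty convex cone which is open in $H$. Moreover,

$$a_i(e_i)=0,\qquad\sum_ia_i(y)=\frac2m\quad\text{for all }y\in K.\tag{3}$$

*Step 1.* We show that for each $y\in K$ there is a linear map $Z^y:H\to H$ such that, whenever $e_i\ne y$,

$$a_i(y-e_i)<0\quad\text{or}\quad Z^y(y-e_i)\in D_i.\tag{4}$$

If all coordinates of $y$ are positive, put

$$(Z^yd)_p=\frac{d_p}{y_p}-\frac1m\sum_j\frac{d_j}{y_j}.$$

For $p\ne i$, the $p$th entry of $Z^y(y-e_i)$ is $1/(my_i)>0$.

If $y$ has a zero coordinate and is not a vertex, choose $j$ with $y_j>0$ and $y_{j+1}=0$. Then $a_j(y-e_j)=-(1-y_j)/m<0$. The vectors $y-e_i$, $i\ne j$, form a basis of $H$, so we may send each of them into the corresponding $D_i$.

If $y=e_j$, put

$$(Z^{e_j}d)_p=\begin{cases}-d_j,&p=j-1,\\ d_j-(m-2)a_j(d),&p=j,\\ a_j(d),&\text{otherwise}.\end{cases}$$

For $i\ne j-1,j$ we have $a_i(e_j-e_i)=-1/m$. For $d=e_j-e_{j-1}$ we have $a_j(d)=1/m$, so the three displayed values are $-1$, $2/m$ and $1/m$. Thus $Z^{e_j}d\in D_{j-1}$, and (4) is proved.

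*Step 2.* Both alternatives in (4) are open conditions. Hence each $y\in K$ has an open neighbourhood $V_y$ in $\operatorname{aff}K$ and a number $\delta_y>0$ such that

$$a_i(y'-x)<0\quad\text{or}\quad Z^y(y'-x)\in D_i\tag{5}$$

whenever $e_i\ne y$, $y'\in V_y$, $x\in K$ and $\|x-e_i\|<\delta_y$. We also require that the closure of $V_y$ contain no vertex different from $y$.

Choose a finite subcover $\{V_y\}_{y\in J}$ of $K$. The set $J$ necessarily contains all vertices. Take a subordinate $C^\infty$ partition of unity $\{\varphi_y\}_{y\in J}$ on $K$, and put

$$Z(x)=\sum_{y\in J}\varphi_y(x)Z^y.$$

Let $B_i=\{x\in K:\|x-e_i\|<\delta\}$, where $0<\delta\le\min_{y\in J}\delta_y$ is so small that

(i) $B_i$ meets no $V_y$ with $y\in J\setminus\{e_i\}$;

(ii) $a_i(y'-x)<0$ for $x\in B_i$ and $y'\in B_j$, $j\ne i,i+1$;

(iii) $a_{i+1}(y'-x)>0$ for $x\in B_i$ and $y'\in B_{i+1}$.

By (i), the sets $B_i$ are disjoint and $Z=Z^{e_i}$ on $B_i$. Choose $C^\infty$ functions $\theta_i:K\to[0,1]$ which vanish outside $B_i$ and satisfy $\theta_i(e_i)=1$. For $d\in H$, define

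$$\langle T(x),d\rangle=Z(x)d+\sum_i\theta_i(x)\big(a_i(d)-(Z^{e_i}d)_i\big)e_i.$$

*Step 3.* We check that $T$ is strictly $\mathcal W_m$-quasimonotone. Let $x\prec y'$ and $d=y'-x$. The entries of $Z(x)d$ sum to zero, so $x\in B_i$ for some $i$. The vectors $\langle T(x),d\rangle$ and $Z^{e_i}d$ agree outside the $i$th entry. Hence $Z^{e_i}d\in D_i$, and in particular its $(i+1)$st entry $a_i(d)$ is positive.

Together with (5), this gives $Z^yd\in D_i$ for every $y\in J$ with $y'\in V_y$. By convexity, $Z(y')d\in D_i$.

The vector $\langle T(y'),d\rangle$ differs from $Z(y')d$ only if $y'\in B_j$ for some $j$, and then only in the $j$th entry. If $j\ne i$, then $j=i+1$ by (ii). In that case the $j$th entry is a convex combination of $(Z(y')d)_j>0$ and $a_j(d)$, which is positive by (iii). In every case, all entries of $\langle T(y'),d\rangle$ except possibly the $i$th are positive.

*Step 4.* Let $y\in K$. By (3), there is an $i$ with $a_i(y)>0$, and then $y\ne e_i$. Each entry of $\langle T(e_i),y-e_i\rangle$ equals $a_i(y)$ or $1-y_i$. Thus $e_i\prec y$, and (GWMVVIP) has no solution. □

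Theorem 4 limits how far the hypothesis of [1, Theorem 9] can be weakened. The next example shows that, under (1), its conclusion cannot be strengthened to the strong Minty problem of [1], in which $\operatorname{int}\mathbb{R}^\ell_+$ is replaced by $\mathbb{R}^\ell_+\setminus\{0\}$.

*Example 2* Let $K=[-1,1]^2$, $\ell=2$ and

$$\langle T(x),d\rangle=\begin{cases}(d_1,d_2),&x_1>0,\ x_1+x_2<0,\\ (d_1+d_2,d_2),&x_1>0,\ x_1+x_2\ge0,\\ (-d_1,d_2),&x_1\le0,\ x_2\ge0,\\ (-d_1,-d_2),&x_1\le0,\ x_2<0.\end{cases}$$

Let $d=y-x$ and $\langle T(x),d\rangle\in\mathbb{R}^2_+\setminus\{0\}$. There are only two ways in which $x$ and $y$ can lie in different regions. If $x$ lies in the first and $y$ in the second, then $\langle T(y),d\rangle\ge\langle T(x),d\rangle$. If $x$ lies in the second and $y$ in the third, then $d_2\ge-d_1>0$. Hence $T$ satisfies (1), and it is also pseudomonotone in the sense of [1, Definition 6(a)].

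Nevertheless, every $y\in K$ admits an $x\in K$ with $\langle T(x),y-x\rangle\in\mathbb{R}^2_+\setminus\{0\}$. Take $x=(y_1/2,y_2)$ if $y_1\ne0$, take $x=y/2$ if $y_1=0\ne y_2$, and take $x=(1,-1)$ if $y=0$.

## 4 Stampacchia vector variational inequalities and continuity on subspaces

For $1$-upper semicontinuous $T$, Theorem 3(a) and Remark 1 solve (GWSVVIP) up to dimension $\nu-1$. We now show that upper semicontinuity on $k$-dimensional affine subspaces gains exactly $k$ further dimensions. The existence proof uses continuity on the $k$-skeleton of a triangulation and Lemma 1 on its complement.

**Theorem 5** *Let $k\ge1$ and $n\le\nu+k-1$. If $T$ is $\mathcal W$-quasimonotone and $k$-upper semicontinuous, then (GWSVVIP) has a solution.*

*Proof* We may assume that $k\le n$, so that $0\le n-k<\nu$. Suppose that there is no solution. By Remark 1, the other two problems have no solution either. In particular, the open sets $x+A(x)$, $x\in K$, cover $K$. Let $\delta>0$ be a Lebesgue number of this cover.

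Triangulate a cube containing $K$ by finitely many simplices of diameter less than $\delta/2$. For each simplex $\sigma$ of the triangulation, let $\beta_\sigma$ be the continuous function which is affine on the simplices of the barycentric subdivision, equals $1$ at the barycentre of $\sigma$, and vanishes at all other barycentres. Its closed support has diameter less than $\delta$. At any point $y$, the simplices with $\beta_\sigma(y)>0$ form a chain whose largest member is the smallest simplex containing $y$.

Let $\Sigma$ be the set of simplices $\sigma$ such that $\dim\sigma>k$ and $\operatorname{supp}\beta_\sigma$ meets $K$. At each point, at most $n-k$ of the functions $\beta_\sigma$, $\sigma\in\Sigma$, are positive. Put $\beta=\sum_{\sigma\in\Sigma}\beta_\sigma$. Then

$$K_0=\{y\in K:\beta(y)=0\}$$

is the intersection of $K$ with the $k$-skeleton. For each $\sigma\in\Sigma$, choose $x_\sigma\in K$ which dominates every point of $K\cap\operatorname{supp}\beta_\sigma$.

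We next construct a continuous map $q:K\to K$ such that

$$y-q(y)\in A(y)\quad\text{for all }y\in K_0.\tag{6}$$

If $K_0$ is empty, any constant map will do. Otherwise $K_0$ is a finite union of closed sets, each contained in an affine subspace of dimension at most $k$. Thus $T|_{K_0}$ is upper semicontinuous, and the sets

$$\{y\in K_0:y-z\in A(y)\},\qquad z\in K,$$

are open in $K_0$. They cover $K_0$ because (GWSVVIP) has no solution. Since each $A(y)$ is convex, a partition of unity gives a continuous $q:K_0\to K$ satisfying (6). We extend it by Tietze's theorem and compose with the metric projection onto $K$.

For $\varepsilon>0$, Brouwer's theorem gives a fixed point $y_\varepsilon\in K$ of the map

$$y\mapsto\frac{\varepsilon q(y)+\sum_{\sigma\in\Sigma}\beta_\sigma(y)x_\sigma}{\varepsilon+\beta(y)}.$$

By (6), $q$ has no fixed point in $K_0$, so $\beta(y_\varepsilon)>0$. Put

$$t_\varepsilon=\frac{\varepsilon}{\beta(y_\varepsilon)},\qquad g_\varepsilon=\frac1{\beta(y_\varepsilon)}\sum_{\sigma\in\Sigma}\beta_\sigma(y_\varepsilon)x_\sigma.$$

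The fixed point equation becomes

$$t_\varepsilon\big(y_\varepsilon-q(y_\varepsilon)\big)=g_\varepsilon-y_\varepsilon.\tag{7}$$

Choose a sequence $\varepsilon\downarrow0$ along which $y_\varepsilon\to\bar y$, $g_\varepsilon\to\bar g$, and the set $J=\{\sigma\in\Sigma:\beta_\sigma(y_\varepsilon)>0\}$ is constant. Then

$$1\le|J|\le n-k<\nu,\qquad\bar g\in\operatorname{conv}\{x_\sigma:\sigma\in J\}.$$

For $\sigma\in J$ we have $\bar y\in\operatorname{supp}\beta_\sigma$, and therefore $x_\sigma\prec\bar y$.

If $\bar g=\bar y$, then $\bar y$ solves (PGWSVVIP) by Lemma 2(b), which is impossible. Hence $\bar g\ne\bar y$. Since $K$ is bounded, (7) gives $\liminf t_\varepsilon>0$. It follows that $\beta(y_\varepsilon)=\varepsilon/t_\varepsilon\to0$, so $\bar y\in K_0$.

By (6), $\bar y-q(\bar y)$ is a nonzero element of $A(\bar y)$. Equation (7) now shows that $t_\varepsilon$ converges to some $t\in(0,\infty)$ and that

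$$\bar g-\bar y=t\big(\bar y-q(\bar y)\big)\in A(\bar y).$$

But $\bar y-\bar g$ is a convex combination of the fewer than $\nu$ vectors $\bar y-x_\sigma$, $\sigma\in J$. This contradicts Lemma 1. □

To show that the bound is sharp, we place the discontinuities of $T$ on a set which every $k$-dimensional affine subspace meets in only finitely many points. We write points of $\mathbb{R}^{m+k}$ as $y=(w,s)\in\mathbb{R}^{m+1}\times\mathbb{R}^{k-1}$ and put $Py=w$. Norms are Euclidean.

**Lemma 5** *Let $m\ge2$ and $k\ge1$. There is a polynomial map $F:\mathbb{R}^{m+1}\to\mathbb{R}^{k-1}$ such that*

$$S=\{(w,F(w)):\|w\|=1\}$$

*meets every $k$-dimensional affine subspace of $\mathbb{R}^{m+k}$ in a finite set.*

*Proof* For $k=1$, the set $S$ is the unit sphere. Let $k\ge2$ and $Y=\{(w,s):\|w\|=1\}$. If $L$ is a $k$-dimensional affine subspace, then $P(L)$ contains a line, because $\dim\ker P=k-1$. Thus $\|w\|^2-1$ does not vanish identically on $L$, and $\dim(L\cap Y)\le k-1$.

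Represent such subspaces by affinely independent $(k+1)$-tuples of points. These tuples form a semialgebraic set of dimension $b=(k+1)(m+k)$. Let $N=b+1$, and let $\mathcal P$ be the space of polynomial maps $\mathbb{R}^{m+1}\to\mathbb{R}^{k-1}$ of degree at most $N$. Let $\Omega$ be the semialgebraic set of all $(F,L,y^1,\dots,y^N)$ such that

$$F\in\mathcal P,\qquad y^i=(w^i,s^i)\in L\cap Y,\qquad F(w^i)=s^i\quad(1\le i\le N),$$

and the $w^i$ are distinct.

Polynomials of degree at most $N$ interpolate arbitrary data at $N$ distinct points. Hence, for fixed $(L,y^1,\dots,y^N)$, the conditions on $F$ are $N(k-1)$ independent affine equations. By Theorem 2(c),

$$\dim\Omega\le b+N(k-1)+\dim\mathcal P-N(k-1)=b+\dim\mathcal P.$$

Suppose that the assertion fails for a given $F\in\mathcal P$. Then some $L\cap S$ is infinite, and so has dimension at least $1$. Distinct points of $S$ have distinct $w$-components, so the fibre of $\Omega$ over $F$ has dimension at least $N$. If this happened for every $F\in\mathcal P$, we would have $\dim\Omega\ge N+\dim\mathcal P$, a contradiction. □

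The next lemma uses the mechanism of the classical examples of discontinuous functions that are continuous on all lines; see the survey [5].

**Lemma 6** *Let $S$ be as in Lemma 5 and let $h$ be a polynomial on $\mathbb{R}^{m+k}$. There is a $k$-continuous function $\chi:\mathbb{R}^{m+k}\to[0,1]$ which equals $1$ on $S\cap\{h>0\}$ and $0$ on $S\cap\{h\le0\}$.*

*Proof* The nonnegative polynomial

$$\rho(w,s)=(\|w\|^2-1)^2+\|s-F(w)\|^2$$

vanishes exactly on $S$. Define

$$\chi(y)=\begin{cases}\dfrac{\exp(-1/h(y))}{\exp(-1/h(y))+\rho(y)},&h(y)>0,\\[2mm] 0,&h(y)\le0.\end{cases}$$

This function has the required values on $S$. It is continuous at every point where $h\ne0$ or $\rho>0$.

Let $z\in S$ with $h(z)=0$, and let $L$ be a $k$-dimensional affine subspace through $z$. By Lemma 5, $z$ is an isolated zero of $\rho|_L$. By Theorem 2(a) and the local Lipschitz continuity of $h$, there are $c,c',p>0$ such that

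$$\rho(y)\ge c\|y-z\|^p,\qquad h(y)\le c'\|y-z\|$$

for $y\in L$ near $z$. For such $y\ne z$,

$$0\le\chi(y)\le\frac1{c\|y-z\|^p}\exp\Big(-\frac1{c'\|y-z\|}\Big).$$

The right-hand side tends to $0=\chi(z)$ as $y\to z$. □

**Theorem 6** *Let $k\ge1$ and $n\ge\nu+k$. There are a nonempty compact convex set $K\subseteq\mathbb{R}^n$ and a bounded, single-valued, $k$-continuous, strictly $\mathcal W$-quasimonotone $T$ for which (GWSVVIP) has no solution.*

*Proof* Let $m=\nu$, take $S$ from Lemma 5 and put $K=\operatorname{conv}S\subseteq\mathbb{R}^{m+k}$. Then $K$ is compact and $P(K)$ is the closed unit ball of $\mathbb{R}^{m+1}$. Since this ball is strictly convex, every $y\in K$ with $\|Py\|=1$ belongs to $S$.

For a unit vector $w$, let $j(w)$ be the least $j\in\{1,\dots,m\}$ with $w_j^2>1/(m+1)$. If there is no such index, put $j(w)=0$; in that case $w_0^2\ge1/(m+1)$. Thus always

$$w_{j(w)}\ne0.\tag{8}$$

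For $1\le j\le m$, let $\chi_j$ be the function of Lemma 6 for $h(w,s)=w_j^2-1/(m+1)$. Put

$$\psi_j=\chi_j\prod_{1\le i<j}(1-\chi_i),\qquad\gamma_j=\max\{2\psi_j-1,0\}.$$

The functions $\gamma_j$ are $k$-continuous. Since $\sum_j\psi_j=1-\prod_j(1-\chi_j)\le1$, at most one of them is positive at any point. Hence $\gamma=(\gamma_1,\dots,\gamma_m)$ takes values in $G_m$.

Define $T(y)=M_{\gamma(y)}P$. This operator is bounded and $k$-continuous, and it is strictly $\mathcal W_m$-quasimonotone by Lemma 4. By construction,

$$T(y)=M_{j(Py)}P\quad\text{whenever }y\in K\text{ and }\|Py\|=1.\tag{9}$$

Fix $y\in K$ and put $w=Py$. We choose $d\in\mathbb{R}^{m+1}$ as follows.

*Case 1.* If $\|w\|<1$, take $d=-\mathbf 1$.

*Case 2.* If $\|w\|=1$, take $d_p=-1$ for $p\ne j(w)$. By (8), the remaining coordinate can be chosen so that $\sum_pw_pd_p<0$.

In both cases $M_{\gamma(y)}d=-\mathbf 1$, and $w+td$ lies in the unit ball for small $t>0$. Choose $x\in K$ with $Px=w+td$. Then

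$$\langle T(y),x-y\rangle=-t\mathbf 1\in-\operatorname{int}\mathbb{R}^m_+.$$

Hence $y$ does not solve (GWSVVIP). □

*Remark 4* Take $\ell=2$, $\mathcal W=\mathcal W_2$ and $k=1$. Consider single-valued operators which are continuous on segments and satisfy

$$\langle T(x),y-x\rangle\in\operatorname{int}\mathbb{R}^2_+\quad\Longrightarrow\quad\langle T(y),y-x\rangle\notin-\operatorname{int}\mathbb{R}^2_+.$$

By Theorem 5, (GWSVVIP) is solvable for each of them on every nonempty compact convex subset of the plane. The proof of Theorem 6 gives an explicit such operator on the unit ball of $\mathbb{R}^3$ with no solution. For one criterion, the same implication is ordinary quasimonotonicity, which suffices in every dimension [2].

The Hartman–Stampacchia theorem [11] assumes continuity on all finite-dimensional subspaces. Our last result shows that even this does not compensate for finite $\nu$ in infinite dimensions. The definitions, Remark 1 and Lemmas 3 and 4 apply unchanged in normed spaces.

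**Theorem 7** *Let $\nu<\infty$. There are a nonempty norm compact convex subset $K$ of a separable Hilbert space and a bounded, single-valued, strictly $\mathcal W$-quasimonotone $T$ on $K$, which is $k$-continuous for every $k$, such that none of the three problems has a solution.*

*Proof* Let $m=\nu$, let $\mathbb S$ be the unit sphere of $\mathbb{R}^{m+1}$, and let $p_1,p_2,\dots$ list the monomials in $w_0,\dots,w_m$, including $1$. For a finite signed Borel measure $\mu$ on $\mathbb S$, put

$$\Phi(\mu)=\Big(\int w\,d\mu,\ \Big(2^{-i}\int p_i\,d\mu\Big)_{i\ge1}\Big)\in\mathbb{R}^{m+1}\times l_2.$$

The linear map $\Phi$ is injective by the Stone–Weierstrass theorem. Since $|p_i|\le1$ on $\mathbb S$, it is weak\*-to-norm continuous on the probability measures. Their image $K$ is therefore norm compact and convex. Let $P$ be the projection onto $\mathbb{R}^{m+1}$, so that $P(K)$ is the closed unit ball.

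With $j(w)$ as in the preceding proof, put $\mathbb S_j=\{w\in\mathbb S:j(w)=j\}$. For a probability measure $\mu$, define

$$\gamma_j(\Phi(\mu))=\max\{2\mu(\mathbb S_j)-1,0\},\qquad1\le j\le m.$$

The Borel sets $\mathbb S_j$ are disjoint, so $\gamma$ takes values in $G_m$. The functional $\Phi(\mu)\mapsto\mu(\mathbb S_j)$ is linear on the span of $K$. Hence $\gamma$ is continuous on every finite-dimensional section of $K$.

Let $T(y)=M_{\gamma(y)}P$, which is strictly $\mathcal W_m$-quasimonotone by Lemma 4. A probability measure on $\mathbb S$ whose barycentre has norm $1$ is a Dirac measure, so (9) holds. The two cases in the proof of Theorem 6 now show that (GWSVVIP) has no solution. Remark 1 and Lemma 3 complete the proof. □

*Remark 5* If $\nu=\infty$, then Lemma 1 holds for every $r$. Together with Theorem 1, it solves (GWMVVIP) for strictly $\mathcal W$-quasimonotone operators with nonempty norm compact values on any nonempty compact convex subset of a normed space. Combining this with Theorem 7, the dimension-free conclusion of [1, Theorem 9], for $\eta(y,x)=y-x$, the Pareto cone and compact $K$, survives the passage from (1) to Definition 2(b) exactly when one fixed criterion is required to keep its sign.
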